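# Score Distillation Beyond Identifiability: Wasserstein Limits for Undersampled Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoration Score Distillation (RSD) trains a one-step generator by matching the scores of corrupted measurements. Its general guarantee reaches the clean distribution only through an assumed *measurement injectivity* inequality. We determine how much the measurement loss can certify for Gaussian data $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with eigenvalues $\lambda_i\le1$, exact scores, and about $m$ linear measurements per sample. The answer is governed by

$$\Lambda=\min\Big\{\sum_i\lambda_i(1-\sqrt{q_i})^2:\ q_i\in[0,1],\ \sum_iq_i\le m\Big\}.$$

For **every** signal-independent random operator with this budget, we construct a generator with $O_\varepsilon(d^2)$ weights whose loss is exponentially small in $d$ and whose Wasserstein error is at least $\sqrt\Lambda-\varepsilon\sqrt d$. Conversely, suppose that $m$ is proportional to $d$ and that the measurement noise and the smallest diffusion noise are small. Then a suitable random mask in the eigenbasis of $\Sigma$ forces **every** student with loss $o(d)$ to have error at most $\frac\pi2\sqrt\Lambda+\varepsilon\sqrt d$.

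We also treat ordinary random inpainting in the low-rank model used to analyze RSD, with a uniformly random subspace whose dimension $r>m$ is proportional to $d$. In the high-dimensional, small-noise limit, the worst Wasserstein error is within a factor $\pi/2$ of $\sqrt r-\sqrt m$, and we find the worst clean Fisher divergence exactly.

## 1 Introduction

When clean images are unavailable, a generator can only be judged by how its outputs look after corruption. RSD (Zhang et al., 2025) uses this principle in its distillation loss and in its model-selection metric, Proximal FID. It reports good samples even when 90% of the pixels are missing. We ask how accurate a student must be once it has passed such a test.

**Problem Statement.** Each sample $x\sim p_X$ is observed as
$$y=Ax+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I),$$
where $A$ is a known operator, drawn afresh for each sample, of rank about $m$. Among students with negligible distillation loss, how large can the distance to $p_X$ be? Which law of $A$ makes it smallest?

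**Background and limitations.** Zhang et al. solve the distillation problem for linear generators and low-rank Gaussian data. For general generators, their Theorem 5 bounds a Fisher divergence between measurement laws. They transfer this bound to image space under the hypothesis
$$\mathbb E_t\,\mathcal F(p_{\hat\theta,t}\|p_{X,t})\le\hat\kappa\;\mathbb E_t\,\mathcal F(p_{\hat\theta,Y,t}\|p_{Y,t}).\tag{1}$$
A single operator with a kernel cannot satisfy (1) for all students. Random operators are the interesting case. Independent pixel masks identify $p_X$ (Bora et al., 2018), and corruption-aware teachers exploit such randomness (Daras et al., 2023; Aali et al., 2025). Sensing theorems identify a low-dimensional signal set when the number of measurements exceeds its dimension and the operators are diverse enough (Tachella et al., 2023; Tachella and Davies, 2026). These results do not give the size of the remaining ambiguity when each sample is undersampled and the loss is small but nonzero.

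**Beyond identifiability.** The ambiguity is macroscopic, yet it can be much smaller than the error of restoring one image. For white data with a small missing fraction $p$, restoration has squared error $p$ per pixel. The worst student with negligible loss has squared Wasserstein error of order $p^2$ per pixel, in the high-dimensional, small-noise limit.

**Contributions.** All results concern Gaussian data and exact scores.

- **A lower bound for every corruption design.** A generator with two hidden layers has exponentially small loss and error nearly $\sqrt\Lambda$ or more (Theorem 1). If $\Lambda$ is proportional to $d$ and the schedule contains small noise levels, $\hat\kappa$ must be exponential in $d$.
- **A matching design.** At small noise, variable-density masking of principal components attains this bound within a factor $\pi/2$, for every spectrum (Theorem 2).
- **An exact answer for inpainting.** In the low-rank model with a random subspace, we compute the limiting worst-case Fisher divergence at a given diffusion noise level (Theorem 3).

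## 2 Background

### 2.1 Divergences and Gaussian Smoothing

All laws have finite second moments. Write $\mu_t=\mu*\mathcal N(0,tI)$, and let $\gamma$ be the standard Gaussian law. The letter $Z$ denotes an independent standard Gaussian vector. The Fisher divergence is $\mathcal F(\mu\|\nu)=\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2$. If $\nu$ is Gaussian with covariance at most $\kappa I$, the Talagrand and log-Sobolev inequalities state that
$$W_2^2(\mu,\nu)\le2\kappa\,\mathrm{KL}(\mu\|\nu)\le\kappa^2\mathcal F(\mu\|\nu).\tag{2}$$
We use natural logarithms, and $H$ is the binary entropy. Differential entropy $h$ is normalized so that $h(\mathcal N(0,R))=\frac12\log\det R$.

### 2.2 Score Distillation from Corrupted Data

**Assumption 1 (Gaussian Data).** $p_X=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ has eigenvalues $\lambda_i\in[0,1]$.

**Assumption 2 (Design with Budget $m$).** The random matrix $A$ is independent of the signal and has $\|A\|\le1$. For a given $m\in[0,d]$, it satisfies
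$$\mathbb P(\operatorname{rank}A>m+x)\le e^{-2x^2/d}\qquad\text{for all }x>0.$$

The rank condition holds for every operator with at most $m$ rows. By Hoeffding's inequality, it also holds for masks that keep coordinates independently with probabilities summing to at most $m$.

Let $w$ be the law of the total noise variance $\sigma^2+\sigma_t^2$ under the diffusion schedule. Assume that $t_{\min}:=\min\operatorname{supp}w$ lies in $(0,1]$. With exact teacher and fake scores, a student law $\mu$ has loss
$$\mathcal L(\mu)=\mathbb E_A\,\mathbb E_{t\sim w}\,\mathcal F\big((A_\sharp\mu)_t\,\big\|\,(A_\sharp p_X)_t\big).$$
This is the divergence on the right of (1), averaged over the operator.

We write $\Lambda(m)$ for the minimum in the abstract. For $0<m<\operatorname{rank}\Sigma$, it is attained at
$$q_i=\Big(\frac{\lambda_i}{\lambda_i+\tau}\Big)^2,\qquad\text{with }\tau>0\text{ chosen so that }\sum_iq_i=m.\tag{3}$$
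Rescaling a feasible vector $q$ gives
$$\sqrt{\Lambda(m)}\le\sqrt{\Lambda(m')}+\sqrt{m'-m}\qquad(m\le m').\tag{4}$$

### 2.3 Related Tools

Codes are a classical source of distributions that agree on small sets of coordinates (see Bogdanov et al., 2016). Reeves (2017) gives conditions under which random projections look Gaussian, while we study what Gaussian-looking measurements imply.

Our construction uses soft covering (Wyner, 1975; Hayashi, 2006) in its superposition form (Cuff, 2013). Its tree resembles the generalized random energy model (Derrida, 1985). The entropy comparison in Lemma 4 uses the telescoping argument of Csiszár and Körner (1978). It is a relative of the comparisons between erasures and noise in Samorodnitsky (2016) and Polyanskiy and Wu (2017). Lemma 5 builds on the flow argument of Otto and Villani (2000).

The new ingredients are the Wasserstein lower bound for the tree and a coordinate-dependent flow that matches it.

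## 3 A Generator That Hides from Measurements

Work in the eigenbasis of $\Sigma$. Fix $1=D_0>D_1>\dots>D_J>0$ and a margin $\eta\in(0,1]$.

### 3.1 Phase I: Choosing a Path

Threshold independent Gaussian inputs at zero to obtain uniform bit strings $u_1,\dots,u_J$ of lengths
$$k_l=\Big\lceil\frac{\frac m2\log(D_{l-1}/D_l)+\eta d}{\log2}\Big\rceil .$$
The prefix $u_{\le l}$ takes $N_l=2^{k_1+\dots+k_l}$ values, and
$$\tfrac m2\log\tfrac1{D_l}+\eta d\ \le\ \log N_l\ \le\ \tfrac m2\log\tfrac1{D_l}+J(\eta d+1).\tag{5}$$

### 3.2 Phase II: Adding Codewords

Let $\psi(x)=\Phi^{-1}(x\bmod1)$ act coordinatewise, where $\Phi$ is the normal distribution function. Define $g_l=\psi(W_lu_{\le l}+\beta_l)\in\mathbb R^d$. With a further Gaussian input $z$, the generator outputs
$$X=\Sigma^{1/2}\xi,\qquad \xi=\sum_{l=1}^J\sqrt{D_{l-1}-D_l}\;g_l+\sqrt{D_J}\,z.\tag{6}$$
For fixed $(D_l)$ and $\eta$, this network has two hidden layers, a skip connection and $O(d^2)$ weights.

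The entries of $W_l$ and $\beta_l$ are drawn independently and uniformly from $[0,1)$, and then frozen. For distinct binary vectors $u,u'$, the vector $W_l(u-u')$ is uniform modulo one. The uniform offset $\beta_l$ therefore makes the codewords at each level *pairwise independent* standard Gaussian vectors. Different levels are independent.

## 4 Main Results

### 4.1 A Lower Bound for Every Corruption Design

**Theorem 1.** *For every $\varepsilon>0$ there are $c,d_0>0$, depending only on $\varepsilon$, with the following property. Under Assumptions 1 and 2 with $d\ge d_0$, some generator of the form (6), with $O_\varepsilon(d^2)$ weights, has a law $\mu$ satisfying*
$$\mathcal L(\mu)\le t_{\min}^{-2}e^{-cd}\qquad\text{and}\qquad W_2(\mu,p_X)\ge\sqrt{\Lambda(m)}-\varepsilon\sqrt d .$$
*Moreover, the laws of $(A,AX)$ under $\mu$ and $p_X$ are within $e^{-cd}$ in total variation.*

**Discussion.** The last assertion makes the obstruction independent of the training objective. A test given at most $e^{cd/2}$ corrupted samples distinguishes the two laws with advantage at most $e^{-cd/2}$. This covers any rule based on Proximal FID, even when $\sigma=0$.

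**Corollary 1 (Measurement injectivity).** *Under Assumptions 1 and 2, suppose that $\Lambda(m)\ge\beta d$ for some $\beta>0$, and that $\sigma_t^2\le\beta/16$ with probability $\pi_0>0$. For $d\ge d_0(\beta)$, any $\hat\kappa$ for which the operator-averaged form of (1) holds for all generators (6) satisfies*
$$\hat\kappa\ge\tfrac1{64}\,\pi_0\beta\,t_{\min}^2\,d\,e^{c(\beta)d}.$$

*Proof.* Take $\varepsilon=\sqrt\beta/4$. Smoothing moves a law by at most $\sqrt{td}$, so $W_2(\mu_t,(p_X)_t)\ge\sqrt{\beta d}/4$ for $t\le\beta/16$. Then (2) gives $\mathcal F(\mu_t\|(p_X)_t)\ge\beta d/64$. ∎

### 4.2 A Matching Design

**Theorem 2.** *Under Assumption 1, let $A$ keep the principal coordinates independently with probabilities $q_i\in[q_0,1]$, where $q_0>0$. Let $s\in(0,1]$ satisfy $w((0,s])>0$. For every law $\mu$ with*
$$\omega:=\frac{\mathcal L(\mu)}{q_0\,w((0,s])\,d}\le1,$$
*we have, with an absolute constant $C$,*
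$$W_2(\mu,p_X)\le\frac\pi2\Big(\sum_i\lambda_i(1-\sqrt{q_i})^2\Big)^{1/2}+C\sqrt d\,\big(\sqrt s+\omega^{1/6}\big).$$

**Corollary 2 (A nearly optimal design).** *For every $\Sigma$ in Assumption 1 and $0<q_0\le m/d$, there is a design with budget $m$ under which every student with $\omega\le1$ satisfies*
$$W_2(\mu,p_X)\le\tfrac\pi2\sqrt{\Lambda(m)}+C\sqrt d\,\big(\sqrt{q_0}+\sqrt s+\omega^{1/6}\big).$$

*Proof.* Take the minimizer for budget $m-q_0d$, raise each entry to at least $q_0$, and use (4). ∎

**Discussion.** Up to these additive terms, no law of linear operators improves on this mask by more than a factor $\pi/2$. The upper bound needs no assumption on the student's architecture or density ratio.

For periodic stationary data, the principal coordinates are real Fourier coefficients. Formula (3) then prescribes variable-density Fourier sampling, with density equal to the *square* of a Wiener filter.

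### 4.3 Random Inpainting in the Low-Rank Model

We now take the data model of Zhang et al. and mask pixels uniformly.

**Assumption 3 (Random Low-Rank Model).** $\Sigma=EE^T$, where $E$ is a uniformly random $d\times r$ matrix with orthonormal columns and $r/d\to\rho\in(0,1]$. Each pixel is kept independently with a fixed probability $q\in(0,\rho)$.

Put $\delta=q/\rho$, the limiting number of observed pixels per data dimension, and put $t_*=(1-\delta)/\delta$. Consider
$$G_t(D)=\log\frac{1+t}{D+t}+\delta\log D .$$
This function tends to $-\infty$ at $0$ and vanishes at $1$. It increases up to $D=t/t_*$ and decreases afterwards. For $t<t_*$ it therefore has a unique zero $D(t)$ in $(0,1)$, and $D(t)<t/t_*$. For $t>t_*$, set $D(t)=1$. Define
$$\Psi(t)=\frac1{t+D(t)}-\frac1{t+1}.$$

For a fixed schedule $w$, let
$$\mathsf W=\sup\limsup_{d\to\infty}\frac{W_2(\mu,p_X)}{\sqrt r},\qquad \mathsf F(t)=\sup\limsup_{d\to\infty}\frac{\mathcal F(\mu_t\|(p_X)_t)}r .$$
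The suprema run over all sequences of students with $\mathcal L(\mu)=o(d)$.

**Theorem 3.** *Under Assumption 3, almost surely, for every $t>0$ other than $t_*$,*
$$1-\sqrt\delta\le\mathsf W\le\tfrac\pi2(1-\sqrt\delta)+o(1),\qquad \Psi(t)\le\mathsf F(t)\le\Psi(t)+o(1).$$
*Here $o(1)\to0$ as $t_{\min}\to0$ with $q,\rho,t$ fixed. Both lower bounds are approached by generators (6) with exponentially small loss.*

**Discussion.** In this limit, the loss certifies the clean score above the noise variance $t_*$, and $\Psi$ is exactly what it fails to certify below $t_*$. For example, $\delta=1/2$ gives $\Psi(t)=(1-t)_+/(t+t^2)$. The table evaluates the theorem for white data ($\rho=1$) at the missing rates used in the RSD experiments.

| Missing rate | $t_*$ | Lower bound on $\mathsf W$ | Limiting upper bound on $\mathsf W$ |
|---|---|---|---|
| 0.6 | 1.5 | 0.36 | 0.58 |
| 0.8 | 4 | 0.55 | 0.87 |
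| 0.9 | 9 | 0.68 | 1.08 |

## 5 Conclusion

For undersampled Gaussian data, identifiability does not give a stable guarantee for nonlinear students. In high dimension and at small noise, the best Wasserstein guarantee that a small measurement loss can provide is $\sqrt\Lambda$, up to a factor $\pi/2$. A stronger guarantee must use further information about the generator or its training. Appendix A states the limitations, and Appendix B contains the proofs.

## Appendix A Discussions and Limitations

**Near-minimizers.** The lower bounds show what a small loss cannot exclude. They do not show that gradient descent finds these students. The generator (6) has discontinuous activations, and we do not analyze generators with a bounded Lipschitz constant.

**Constants and noise.** The factor $\pi/2$ between the Wasserstein bounds remains open. The lower bounds hold for any measurement noise allowed in Section 2.2, but the upper bounds match them only at small noise.

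**Masks.** Theorem 2 masks principal coordinates, and Theorem 3 uses a random subspace. Our upper bounds do not cover pixel masks with a general covariance, or multi-coil MRI.

## Appendix B Theoretical Results and Proofs

Throughout, let $\mathcal E_s(\mu)=\mathbb E_A\,\mathrm{KL}\big((A_\sharp\mu)_s\|(A_\sharp p_X)_s\big)$.

**Lemma 1.** *For $s\in(0,1]$,*
$$w((0,s])\,\mathcal E_s\le\mathcal L\le\frac4{t_{\min}}\,\mathcal E_{t_{\min}/2}.$$

*Proof.* By data processing, $\mathcal E_t$ is nonincreasing in $t$. The first inequality then follows from (2) with $\kappa=2$.

For the second, fix $A$, put $s=t_{\min}/2$, and write the measurement at variance $t$ as $Y_t=Y_s+\sqrt{t-s}\,Z$. By Tweedie's formula, the two scores at level $t$ differ by $(t-s)^{-1}$ times the difference of the two posterior means of $Y_s$.

Under $p_X$ the posterior is Gaussian with covariance at most $(t-s)I$. By (2), the squared difference of means is at most $2(t-s)$ times the relative entropy between the posteriors. By the chain rule, the average of that relative entropy is at most the relative entropy at level $s$. Finally, $2/(t-s)\le4/t_{\min}$. ∎

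### B.1 The lower bound

We first show that the generator matches the measurements. We then prove a scalar inequality that converts limited information into transport cost.

Let $\|\cdot\|$ be the $L^2$ norm with the weights fixed. Put
$$\bar g_l=\mathbb E[g_l\mid u_{\le l-1}],\qquad g^\circ_{l,i}=\frac{g_{l,i}-\bar g_{l,i}}{\|g_{l,i}-\bar g_{l,i}\|}.$$
Let $\xi^\circ$ be given by (6) with $g_l^\circ$ in place of $g_l$. Its summands are orthogonal, so $\|\xi_i^\circ\|=1$.

**Lemma 2.** *Under Assumptions 1 and 2, there are $c,d_0>0$ depending only on $(D_l)$ and $\eta$ such that, for $d\ge d_0$, the following hold with probability at least $1-e^{-cd}$ over the weights.*

*(a) $\mathbb E|\xi-\xi^\circ|^2\le e^{-cd}$.*

*(b) $\mathcal L(\mu)\le t_{\min}^{-2}e^{-cd}$, and the two laws of $(A,AX)$ are within $e^{-cd}$ in total variation.*

*Proof.* Write $\mathbb E_W$ for the average over the weights. Pairwise independence gives
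$$\mathbb E_W\|\bar g_{l,i}\|^2=2^{-k_l},\qquad\mathbb E_W\big(\|g_{l,i}\|^2-1\big)^2=2/N_l.$$
Also $\|g_{l,i}-g^\circ_{l,i}\|\le2\|\bar g_{l,i}\|+\big|\|g_{l,i}\|-1\big|$. Since $2^{k_l}\ge e^{\eta d}$, Markov's inequality proves (a).

Call $A$ *good* if $\operatorname{rank}A\le m+\eta d/\log(1/D_J)$. By Assumption 2, bad operators have exponentially small probability. Fix a good $A$. Let the $n$ rows of $P$ be an orthonormal basis of the row space of $A\Sigma^{1/2}$. Then $AX$ is a function of $Y=P\xi$.

Let $U_l(u)$ be the sum of the first $l$ codeword terms in (6). With $\varphi_D$ the density of $\mathcal N(0,DI_n)$, set
$$R_l(u,y)=\frac{\varphi_{D_l}(y-PU_l(u))}{\varphi_1(y)},\qquad R_0=1.$$
The density of $Y$ relative to $\gamma$ is the average of $R_J(u',\cdot)$ over all paths $u'$.

Condition on $u$, on $z$, and on the codewords along $u$. Suppose the longest common prefix of $u$ and $u'$ has $l$ blocks. The later codewords of $u'$ are then independent standard Gaussians, so $R_J(u',Y)$ has conditional mean $R_l(u,Y)$. Such paths form a fraction at most $1/N_l$ of all paths, where $N_0=1$.

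For $\alpha\in(0,1]$, Jensen's inequality and $\log(1+x)\le x^\alpha/\alpha$ give
$$\mathbb E_W\mathrm{KL}(\mathrm{Law}(Y)\|\gamma)\le\mathbb E\log\Big(1+\sum_{l=1}^J\frac{R_l(u,Y)}{N_l}\Big)\le\frac1\alpha\sum_{l=1}^JN_l^{-\alpha}\,\mathbb E R_l(u,Y)^\alpha .$$

After averaging over the weights, $Y=PU_l+\sqrt{D_l}Z'$. Here $Y$ and $Z'$ are jointly Gaussian standard vectors with coordinatewise correlation $\sqrt{D_l}$. Thus
$$\log R_l(u,Y)=\tfrac n2\log\tfrac1{D_l}+\sum_{j\le n}\tfrac12(Y_j-Z_j')(Y_j+Z_j').$$
The summands are independent, and each is $\sqrt{1-D_l}$ times a product of two independent standard Gaussians. Its exponential moment of order $\alpha\le\frac12$ is at most $(1-\alpha^2)^{-1/2}\le e^{\alpha^2}$.

By (5) and goodness, $\frac n2\log(1/D_l)-\log N_l\le-\eta d/2$. Taking $\alpha=\eta/4$ yields
$$\mathbb E_W\mathrm{KL}(\mathrm{Law}(Y)\|\gamma)\le(4J/\eta)\,e^{-\eta^2d/16}.$$
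Average over good $A$ and apply Markov's inequality. Data processing and Pinsker's inequality give the total variation bound, since bad operators contribute at most their probability.

For a bad $A$, take an independent $X'\sim p_X$. Joint convexity bounds the relative entropy at level $s$ by $\mathbb E|X-X'|^2/(2s)$, which is at most $3d/(2s)$ on the event (a). Combining the good and bad operators in Lemma 1 proves (b). ∎

**Lemma 3.** *Let $e:[0,1]\to[0,1]$ be absolutely continuous and nondecreasing, with $e(0)=0$ and $e(1)=1$. Put $q=\int_0^1\log(1/e)$. Then*
$$\int_0^1(\sqrt{e'}-1)^2\ge(1-\sqrt q)_+^2 .$$

*Proof.* We have $q>0$, and may assume $q<1$. Put $b=1-\sqrt q$. Since $x\ge1+\log x$,
$$\int_0^1e(D)D^{b-1}\,dD\ge1-q+(1-b)=1+b-b^2 .$$
Integration by parts gives
$$\int_0^1e'(D)D^b\,dD\le1-b(1+b-b^2)=(1-b)(1-b^2).$$
Let $x=\int\sqrt{e'}$. Since $\int D^{-b}\,dD=1/(1-b)$, Cauchy–Schwarz gives $x^2\le1-b^2$. Therefore $\int(\sqrt{e'}-1)^2=2-2x\ge1-x^2\ge b^2$. ∎

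#### Proof of Theorem 1

Fix a large integer $L$. Take $J=L-1$, $D_l=1-l/L$ and $\eta=L^{-2}$, and choose weights satisfying Lemma 2. It remains to prove the Wasserstein bound, which we do in three steps.

**Decomposing a coupling:** Any coupling of $\mu$ and $p_X$ can be realized as $(\Sigma^{1/2}\xi,\Sigma^{1/2}V)$, with $V\sim\gamma$, on a space that also carries $(u,z)$. Let $\mathcal G_l=\sigma(u_{\le l})$ for $0\le l<L$, and let $\mathcal G_L$ be the full $\sigma$-field. Put
$$e_{i,l}=\mathbb E\operatorname{Var}(V_i\mid\mathcal G_l).$$
Let $e_i$ be the piecewise linear function with $e_i(1-l/L)=e_{i,l}$, and put $q_i=\int_0^1\log(1/e_i)$.

The operators $\mathbb E[\cdot|\mathcal G_l]-\mathbb E[\cdot|\mathcal G_{l-1}]$ are mutually orthogonal projections. The $l$-th projection of $\xi_i^\circ$ has norm $L^{-1/2}$. That of $V_i$ has norm $(e_{i,l-1}-e_{i,l})^{1/2}$. By the reverse triangle inequality and Lemma 3,
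$$\|\xi_i^\circ-V_i\|^2\ge\sum_{l=1}^L\Big(\sqrt{e_{i,l-1}-e_{i,l}}-L^{-1/2}\Big)^2=\int_0^1\big(\sqrt{e_i'}-1\big)^2\ge(1-\sqrt{q_i})_+^2.\tag{7}$$

**Counting information:** For $l<L$, the Gaussian maximum entropy bound gives
$$-\log N_l\le h(V\mid u_{\le l})\le\tfrac12\sum_i\log e_{i,l}.$$
On $[D_l,D_{l-1}]$ we have $e_i\ge e_{i,l}$. On $[0,1/L]$, the integral of $\log(1/e_i)$ equals $(1+\log(1/e_{i,L-1}))/L$. Using (5) and $\frac1L\sum_{j=1}^{L-1}\log(L/j)\le1$, we obtain
$$\sum_iq_i\le\frac1L\Big(2\sum_{l=1}^{L-1}\log N_l+2\log N_{L-1}+d\Big)\le m+\frac{3+\log L}{L}\,d+2L=:m'.$$

**Wasserstein bound:** The numbers $\min(q_i,1)$ are feasible for $\Lambda(m')$. Multiply (7) by $\lambda_i$ and sum. Lemma 2(a) and (4) then give
$$W_2(\mu,p_X)\ge\sqrt{\Lambda(m')}-1\ge\sqrt{\Lambda(m)}-\sqrt{m'-m}-1 .$$
Choose $L$, and then $d_0$, large in terms of $\varepsilon$. ∎

### B.2 The upper bound

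The first lemma converts the entropy of masked data into the entropy of noisy data. The second converts that bound into a coupling.

**Lemma 4.** *Let $X\in\mathbb R^d$ be a random vector plus independent nondegenerate Gaussian noise. Independently of $X$, let $S$ contain each $i$ independently with probability $q_i\in(0,1)$. Put $Y_i=X_i+\sqrt{t_i}Z_i$ with $t_i>0$. Then*
$$h(Y)\ge\mathbb E_Sh(X_S)+\tfrac12\sum_i\big[H(q_i)+(1-q_i)\log t_i\big].$$

*Proof.* The Gaussian component makes all the entropies finite. Write $S_i=S\cap\{i+1,\dots,d\}$ and $h_i=\mathbb E_Sh(Y_{\le i},X_{S_i})$. Then $h_0=\mathbb E_Sh(X_S)$ and $h_d=h(Y)$.

Let $C_i=(Y_{<i},S_i,X_{S_i})$. The event $\{i\in S\}$ is independent of $(X,C_i)$, so the chain rule gives
$$h_i-h_{i-1}=h(Y_i|C_i)-q_i\,h(X_i|C_i).$$
Put $v=e^{2h(X_i|C_i)}$. The conditional entropy power inequality and the weighted AM–GM inequality give
$$e^{2h(Y_i|C_i)}\ge v+t_i\ge\Big(\frac v{q_i}\Big)^{q_i}\Big(\frac{t_i}{1-q_i}\Big)^{1-q_i}.$$
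Take logarithms and sum over $i$. ∎

Now let $\xi\sim\nu$ on $\mathbb R^n$, and fix weights $\lambda_i\in(0,2]$ and numbers $q_i\in(0,1)$. Let $W_\lambda$ be the Wasserstein distance for the squared cost $\sum_i\lambda_i(x_i-y_i)^2$. For $a>0$, define
$$\ell_i=\tfrac\pi2(1-\sqrt{q_i}),\qquad b_i=\lambda_i\ell_i,\qquad v_i(a)=\frac{(1-q_i)a^2}{b_i^2+a^2}.$$
Let $\nu^a$ be the law of $(\sqrt{1-v_i}\,\xi_i+\sqrt{v_i}Z_i)_{i\le n}$, and set
$$\begin{aligned}K(a)&=-\tfrac12\sum_i\big[H(q_i)+(1-q_i)\log v_i+q_i\log(1-v_i)\big]\\&=\tfrac12\sum_i\Big[\log\Big(1+\frac{b_i^2}{a^2}\Big)-q_i\log\Big(1+\frac{b_i^2}{q_ia^2}\Big)\Big].\end{aligned}$$
The first form shows that $K$ decreases, since $v_i$ increases to $1-q_i$. The second form and the identity $\int_0^\infty\log(1+b^2/a^2)\,da=\pi b$ give
$$\int_0^\infty K(a)\,da=\sum_i\lambda_i\ell_i^2,\qquad K(a)\le\frac{\pi^2n}{2a^2}.\tag{8}$$

**Lemma 5.** *Let $0<a_0\le a_1$ and $\zeta\ge0$. Suppose $\mathrm{KL}(\nu^a\|\gamma)\le K(a)+\zeta n$ on $[a_0,a_1]$. Then, with an absolute constant $C$,*
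$$W_\lambda(\nu,\gamma)\le\Big(\sum_i\lambda_i\ell_i^2\Big)^{1/2}+\sqrt{a_0(n+\mathbb E|\xi|^2)}+C\sqrt n\Big(\sqrt{(1+a_1)\zeta}+\frac1{a_1}\Big).$$

*Proof.* The law $\nu^a$ is obtained by running the Ornstein–Uhlenbeck flow in coordinate $i$ for time
$$\tau_i(a)=-\tfrac12\log(1-v_i)=\tfrac12\log\frac{b_i^2+a^2}{b_i^2+q_ia^2}.$$
These clocks were chosen so that
$$\int_0^\infty\frac{\tau_i'(a)}a\,da=\int_0^\infty\Big(\frac1{b_i^2+a^2}-\frac{q_i}{b_i^2+q_ia^2}\Big)da=\frac{\ell_i}{b_i}=\frac1{\lambda_i}.\tag{9}$$

Put $f_a=d\nu^a/d\gamma$, $I_i(a)=\mathbb E_{\nu^a}(\partial_i\log f_a)^2$ and $k(a)=\mathrm{KL}(\nu^a\|\gamma)$. On $[a_0,a_1]$ the densities are smooth and positive, and the $I_i$ are bounded. De Bruijn's identity gives $k'=-\sum_i\tau_i'I_i$.

The curve $\nu^a$ solves the continuity equation with the square-integrable velocity field $(-\tau_i'\,\partial_i\log f_a)_i$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), some process $T(a)$ has marginals $\nu^a$ and follows this field. Cauchy–Schwarz and (9) give
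$$\lambda_i\,\mathbb E\big(T_i(a_1)-T_i(a_0)\big)^2\le\int_{a_0}^{a_1}a\,\tau_i'(a)I_i(a)\,da .$$
Sum over $i$ and integrate by parts. Since $K$ decreases, (8) yields
$$W_\lambda^2(\nu^{a_0},\nu^{a_1})\le a_0k(a_0)+\int_{a_0}^{a_1}k\le\sum_i\lambda_i\ell_i^2+a_1\zeta n .$$

It remains to bound the two ends of the path. We have $\lambda_iv_i(a)\le\lambda_i(1-q_i)a/(2b_i)\le a$. The coupling that defines $\nu^{a_0}$ therefore gives
$$W_\lambda^2(\nu,\nu^{a_0})\le a_0(n+\mathbb E|\xi|^2).$$
By (2), $W_\lambda^2(\nu^{a_1},\gamma)\le4(K(a_1)+\zeta n)$. The triangle inequality and (8) finish the proof. ∎

#### Proof of Theorem 2

By Lemma 1, $\mathcal E_s\le q_0\omega d$, and we use only this inequality. We may assume $\omega>0$ by taking a limit. Decreasing $q_i$ can only decrease $\mathcal E_s$, so by another limit we may assume all $q_i<1$.

**Whitening:** For $X\sim\mu$, put $\xi_i=(X_i+\sqrt sZ_i)/\sqrt{\lambda_i+s}$. Let $\nu$ be the law of $\xi$, and put $x_i=\mathbb E\xi_i^2$. Then
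$$\mathcal E_s=\mathbb E_S\mathrm{KL}(\nu_S\|\gamma)=-\mathbb E_Sh(\xi_S)+\tfrac12\sum_iq_i(x_i-1).$$
Let $\phi(x)=x-1-\log x$. Since $\phi(x)\ge(\sqrt x-1)^2$, we have
$$|x-1|\le\phi(x)+2\sqrt{\phi(x)}.\tag{10}$$
The maximum entropy bound gives $\mathcal E_s\ge\frac{q_0}2\sum_i\phi(x_i)$. Hence $\sum_i|x_i-1|\le5d\sqrt\omega$.

**Entropy along the flow:** Define $\nu^a$ using the weights $\lambda_i+s$. Apply Lemma 4 to $\xi$ with $t_i=v_i/(1-v_i)$, and rescale coordinate $i$ by $\sqrt{1-v_i}$. For every $a>0$, this gives
$$\mathrm{KL}(\nu^a\|\gamma)\le K(a)+\mathcal E_s+\tfrac12\sum_i(1-v_i-q_i)(x_i-1)\le K(a)+4d\sqrt\omega .$$

**Wasserstein bound:** Apply Lemma 5 with $\zeta=4\sqrt\omega$ and $a_1=\omega^{-1/6}$, and let $a_0\to0$. We obtain
$$W_2(\mu_s,(p_X)_s)\le\frac\pi2\Big(\sum_i(\lambda_i+s)(1-\sqrt{q_i})^2\Big)^{1/2}+C\sqrt d\,\omega^{1/6}.$$
Removing $s$ from the sum costs at most $\frac\pi2\sqrt{sd}$. Removing the smoothing from both laws costs at most $2\sqrt{sd}$. ∎

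### B.3 Random inpainting

We need one property of a random subspace.

**Lemma 6.** *Under Assumption 3, almost surely, for every $s\in(0,1]$,*
$$\mathbb E_S\log\det(\Sigma_{SS}+sI)\ge rH(\delta)-dH(q)-o(d).$$

*Proof.* Call $S$ typical if $n=|S|$ is within $d^{2/3}$ of $qd$. For such $S$, the difference $r-n$ is of order $d$.

The determinant $\det\Sigma_{SS}$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{r-j}2,\frac{d-r}2)$ variables for $0\le j<n$ (Anderson, 2003, Section 8.4), and it equals $1$ if $r=d$. The logarithm of the $j$-th factor has mean $\log\frac{r-j}{d-j}+O(1/d)$ and variance $O(1/d)$.

Consequently $\mathbb E_S[\log\det\Sigma_{SS};\,S\text{ typical}]$ has mean $rH(\delta)-dH(q)+o(d)$ and variance $O(1)$. Apply Chebyshev's inequality and Borel–Cantelli. Adding $sI$ increases the determinant, and atypical sets contribute at least $-o(d)\log(1/s)$. ∎

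#### Proof of Theorem 3

For the upper bounds, let $s=2t_{\min}\le1$, and take $X\sim\mu$ with $\mathcal L(\mu)=o(d)$. Lemma 1 gives $\mathcal E_s=o(d)$. All $o(d)$ terms below are taken with $s$ fixed.

**Second moments:** Put $B=\mathbb EXX^T-\Sigma$ and $R=\Sigma_{SS}+sI$. By the maximum entropy bound, the relative entropy for the mask $S$ is at least $\frac12\sum_j\phi(x_j)$. Here the $x_j$ are the eigenvalues of $I+R^{-1/2}B_{SS}R^{-1/2}$. Since $\|R\|\le2$, inequality (10) gives $\mathbb E_S\|B_{SS}\|_*=o(d)$ in nuclear norm.

Let $M$ be the diagonal mask. Then
$$\mathbb E[MBM]=q^2B+q(1-q)\operatorname{diag}B,\qquad q\|\operatorname{diag}B\|_*\le\mathbb E\|MBM\|_* .$$
Thus $\|B\|_*=o(d)$. In particular, $\xi=E^TX$ satisfies
$$\mathbb E|\xi|^2=r+o(d),\qquad\mathbb E|X-E\xi|^2=o(d).\tag{11}$$

**Entropy:** We have
$$\mathbb E_Sh\big((X+\sqrt sZ)_S\big)=\tfrac12\mathbb E_S\big[\log\det R+\operatorname{tr}(R^{-1}B_{SS})\big]-\mathcal E_s .$$
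The trace term and $\mathcal E_s$ are $o(d)$. For $t'>s$, apply Lemma 4 to $X+\sqrt sZ$ with $t_i=t'-s$, and use Lemma 6. The mutual information $\mathcal I(t')=I(X;X+\sqrt{t'}Z)$ then satisfies
$$\mathcal I(t')\ge\frac r2\big[H(\delta)-\delta\log t'\big]-\frac d2\log\frac{t'}{t'-s}-o(d).\tag{12}$$
The error is uniform on compact subsets of $(s,\infty)$.

**Wasserstein bounds:** By (11) and subadditivity of entropy,
$$h(\xi+\sqrt{t'}Z)\ge\mathcal I(t')+\tfrac r2\log t'-o(d).$$
Use the flow of Lemma 5 with $n=r$, $\lambda_i=1$ and $q_i=\delta$. Put $t'(a)=v_1(a)/(1-v_1(a))$, which increases with $a$.

Fix $a_0<a_1$ and suppose $s<t'(a_0)$. By (12), the hypothesis of Lemma 5 holds with
$$\zeta=\frac1{2\rho}\log\frac{t'(a_0)}{t'(a_0)-s}+o(1).$$
Let $d\to\infty$, then $s\to0$, and finally $a_0\to0$ and $a_1\to\infty$. Together with (11), this proves the upper bound on $\mathsf W$.

The lower bound follows from Theorem 1, because $\Lambda(qd)=(\sqrt r-\sqrt{qd})^2$.

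**Fisher upper bound:** Let $Y=X+\sqrt tZ$ and $Q=\mathbb E|X-\mathbb E[X|Y]|^2/r$. Tweedie's formula, orthogonality and (11) give
$$t^2\mathcal F(\mu_t\|(p_X)_t)=\mathbb E\Big|X-\frac{\Sigma Y}{1+t}\Big|^2-rQ=r\Big(\frac t{1+t}-Q\Big)+o(d).\tag{13}$$

Put $D=D(t)$ and $t'=t_*D$, so that $t'<t$. An observation at variance $t'$ is equivalent to $Y$ together with a second observation, with independent noise of precision $1/t'-1/t$. Apply the maximum entropy bound to each term of the chain rule. By (11), the directions outside the range of $E$ contribute $o(d)$. Hence
$$\frac2r\mathcal I(t')\le\log\Big(1+\frac1t\Big)+\log\Big(1+\Big(\frac1{t'}-\frac1t\Big)Q\Big)+o(1).$$

The main term on the right increases strictly with $Q$. Since $G_t(D)=0$, its value at $Q=tD/(t+D)$ is
$$\log\frac{1+t}{t+D}-\log(1-\delta)=-\delta\log D-\log(1-\delta)=H(\delta)-\delta\log t' .$$
Comparison with (12) shows that $\liminf_dQ\ge tD/(t+D)-o(1)$ as $s\to0$. Substituting in (13) gives $\mathsf F(t)\le\Psi(t)+o(1)$.

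**Fisher lower bound:** Only $t<t_*$ needs proof. Fix $D\in(D(t),1)$, so that $G_t(D)>0$. Use (6) with $J=1$, $D_1=D$, $m=qd$ and $0<\eta<\min\{1,\rho G_t(D)/2\}$. Lemma 2 gives exponentially small loss and (11), with probability tending to one.

Let $g(u)\in\mathbb R^r$ be the part of the codeword in the data subspace. Then $E^TY=\sqrt{1-D}\,g(u)+\sqrt{D+t}\,Z$, and
$$\frac{\log N_1}r\to\frac\delta2\log\frac1D+\frac\eta\rho<\frac12\log\frac{1+t}{D+t}.$$
The rate is therefore below the capacity of this Gaussian channel.

Decode by thresholding the information density per coordinate at a level strictly between the rate and the capacity. The true codeword passes with probability tending to one, by the law of large numbers. Pairwise independence and a union bound exclude all other codewords. So the error probability $P_e$, averaged over the weights, tends to zero.

Let $u'$ be a conditionally independent posterior draw given $Y$ and the weights. Then $\mathbb P(u'\ne u)\le2P_e$. Given $u$, the signal is Gaussian with variance $D$ in each data direction. The law of total variance gives
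$$r\,\mathbb E_WQ\le\frac{rtD}{t+D}+\tfrac12\mathbb E|g(u)-g(u')|^2 .$$
The last term is $O(r\sqrt{P_e})=o(r)$, by Cauchy–Schwarz and $\mathbb E|g(u)|^4=O(r^2)$.

Also $Q\ge tD/(t+D)$ for every choice of weights, since revealing $u$ can only reduce the error. Hence $Q\to tD/(t+D)$ in probability. Choose weights along which this convergence and Lemma 2 both hold. Then (13) gives
$$\mathsf F(t)\ge\frac1{t+D}-\frac1{t+1}.$$
Letting $D\downarrow D(t)$ completes the proof. ∎
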